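\documentclass[a4paper]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}

\title{\textbf{A short proof of Stackelberg--Nash null controllability\\ for coupled stochastic parabolic systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two Stackelberg--Nash null controllability theorems of Elgrou and Oukdach for a pair of coupled stochastic heat equations. The leader has one localized drift control and two diffusion controls acting on the whole domain. The coupling coefficient has a fixed sign and stays away from zero on an open part of the leader's region, and the followers' controls are sufficiently penalized. We solve the problem with controls that may anticipate the noise, and then take conditional expectations, as in the lifting of L\"u and Wang. This operation preserves the Nash equilibrium. No backward stochastic equation or stochastic Carleman estimate is needed: the only result taken from control theory is the Carleman estimate for the scalar deterministic heat equation. In the first scenario, where the followers' costs carry a sufficiently strong exponential weight, the proof allows arbitrary observation sets. In the second, we keep the original assumptions of a common observation set and of targets that decay at the final time.
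\end{abstract}

\noindent\textbf{Keywords:} Null controllability; Stackelberg--Nash strategies; Stochastic parabolic systems; Conditional expectation; Carleman estimates.\\[4pt]
\noindent\textbf{AMS Mathematics Subject Classification:} 93B05, 93B07, 93E20, 35Q91.

\section{Introduction}

When several agents act on one system, their goals may compete, and a rule is needed to settle who adjusts to whom. Under the Stackelberg--Nash rule, a leader announces a control and the followers answer with a Nash equilibrium for their own costs. Knowing this answer, the leader tries to reach a prescribed final state.

For parabolic equations, this subject goes back to Lions \cite{Lions} and to D\'iaz and Lions \cite{DL}. Null controllability was obtained in \cite{AFS,AFGS}. Deterministic coupled systems were studied in \cite{HTP,HT}, which contain the counterparts of the two scenarios considered below. For stochastic equations, we refer to \cite{OBEM} for the scalar case and to \cite{EO2} for an abstract duality theory.

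Elgrou and Oukdach \cite{EO} treated a system of two stochastic heat equations. They describe the equilibrium by backward stochastic equations and pass to an adjoint backward--forward system. They then combine Carleman estimates for forward and backward stochastic equations (see \cite{TZ,LZ}), remove the unwanted local terms by successive applications of It\^o's formula, modify the weights near $t=0$, and conclude by penalization.

The purpose of this paper is to prove both theorems of \cite{EO} by one short argument. It rests on three observations.
\begin{enumerate}
\item The whole reaction of the followers is described by one small bounded operator $K$. If $\Pi$ is the projection onto adapted processes, causality gives $\Pi K=\Pi K\Pi$. Adaptedness can therefore be ignored until the last step.
\item Once it is ignored, one only needs a deterministic estimate for a cascade, of length two in the first scenario and four in the second. A single cut-off function and a single integration by parts prove it for every length.
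\item One decreasing function of time recovers the adjoint state at $t=0$ and also supplies the weight for the targets. The Riesz theorem then gives an exact null control.
\end{enumerate}

Several ingredients come from earlier work. The conversion of an anticipating trajectory into an adapted one, with the diffusion control supplying the martingale part, is due to L\"u and Wang \cite{LW}. Our Lemma \ref{lm:lift} is a special case of their lifting, and we include its proof. They apply it to parabolic and wave equations without followers; the first observation above extends it to the game. Lemma \ref{lm:cascade} is a version of the cascade estimates of de Teresa \cite{dT} and Gonz\'alez-Burgos and de Teresa \cite{GT}, with a condensed proof. The construction of controls by the Riesz theorem follows Fursikov and Imanuvilov \cite{FI}. Weighted follower costs appear in the corrigendum to \cite{HTP} and, for boundary control, in \cite{HP}. Apart from well-posedness and martingale representation, the only result that we use without proof is Lemma \ref{lm:FI}.

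\subsection{Statement of the problem}

Fix $T>0$, an integer $m\ge2$, and a bounded connected open set $G\subset\mathbb{R}^N$ with smooth boundary $\Gamma$. Let $G_0$, $G_i$ and $\mathcal{O}_{i,d}$, $1\le i\le m$, be nonempty open subsets of $G$. Write $Q=(0,T)\times G$, $\Sigma=(0,T)\times\Gamma$ and $Q_0=(0,T)\times G_0$. Functions defined on a subset of $G$ are always extended by zero.

Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal{F},\mathbb{P})$, with augmented natural filtration $\{\mathcal{F}_t\}$. The subscript $\mathcal{F}$ indicates a space of adapted processes, which we take in their progressively measurable versions. We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and inner product of $L^2(\Omega\times Q)$, for scalar or vector functions. Set
\[
H=L^2(G;\mathbb{R}^2),\qquad \mathscr{H}_i=L^2_{\mathcal{F}}(0,T;L^2(G_i)),\qquad \mathscr{H}_{i,d}=L^2_{\mathcal{F}}(0,T;L^2(\mathcal{O}_{i,d};\mathbb{R}^2)),
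\]
\[
\mathscr{U}=L^2_{\mathcal{F}}(0,T;L^2(G_0))\times L^2_{\mathcal{F}}(0,T;L^2(G))^2 .
\]
The state $y=(y_1,y_2)^T$ solves
\begin{equation}\label{eq:state}
\begin{cases}
dy-\Delta y\,dt=\big[Ay+D\big(u_1+\sum_{i=1}^m v_i\big)\big]\,dt+(u_2,u_3)^T\,dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y^0&\text{in }G.
\end{cases}
\end{equation}
Here $D=(1,0)^T$, $A=(a_{ij})\in L^\infty_{\mathcal{F}}(0,T;L^\infty(G;\mathbb{R}^{2\times2}))$ and $y^0\in L^2_{\mathcal{F}_0}(\Omega;H)$. The leader chooses $(u_1,u_2,u_3)\in\mathscr{U}$ and the $i$th follower chooses $v_i\in\mathscr{H}_i$. System \eqref{eq:state} has a unique weak solution in $L^2_{\mathcal{F}}(\Omega;C([0,T];H))\cap L^2_{\mathcal{F}}(0,T;H^1_0(G;\mathbb{R}^2))$, which depends continuously on the data and the controls (see \cite{LZ}).

The leader's cost is
\[
J(u_1,u_2,u_3)=\tfrac12\big(\|u_1\|^2+\|u_2\|^2+\|u_3\|^2\big).
\]
Given $\alpha_i,\beta_i>0$ and targets $y^i_d=(y^i_{1,d},y^i_{2,d})^T\in\mathscr{H}_{i,d}$, the followers' costs in the first and second scenarios are, respectively,
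\begin{align*}
J_i&=\frac{\alpha_i}{2}\|\chi_{\mathcal{O}_{i,d}}(y-y^i_d)\|^2+\frac{\beta_i}{2}\|\rho_*v_i\|^2,\\
\widetilde J_i&=\frac{\alpha_i}{2}\|\chi_{\mathcal{O}_{i,d}}(y_2-y^i_{2,d})\|^2+\frac{\beta_i}{2}\|v_i\|^2,
\end{align*}
where $\chi_S$ is the indicator of $S$, and
\[
\rho_*(t)=e^{k\gamma(t)/2},\qquad \gamma(t)=\frac{1}{t(T-t)},\qquad k>0.
\]
This is the weight of \cite[(3.1)]{EO}, where $k=\lambda(e^{2\mu|\eta_0|_\infty}-1)$ and the Carleman parameters $\lambda,\mu$ are taken large enough. The value $J_i=+\infty$ is allowed.

For a given leader control, $(v_1,\dots,v_m)$ is a \emph{Nash equilibrium} if each $v_i$ minimizes the $i$th cost over $\mathscr{H}_i$ while the other controls are held fixed. When the equilibrium is unique, we call the corresponding solution of \eqref{eq:state} the \emph{equilibrium state}. A leader control is a \emph{null control} if its equilibrium state satisfies $y(T)=0$ a.s. The problem is to show that null controls exist and to minimize $J$ among them.

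\subsection{The main results}

We assume throughout that there are $a_0>0$ and a nonempty open set $\mathcal{O}_0\subset G_0$ such that, almost surely,
\begin{equation}\label{eq:coupling}
a_{21}\ge a_0\ \text{ in }(0,T)\times\mathcal{O}_0\qquad\text{or}\qquad -a_{21}\ge a_0\ \text{ in }(0,T)\times\mathcal{O}_0 .
\end{equation}
The requirement that the $\beta_i$ be large is expressed by the smallness of
\[
\delta=\sum_{i=1}^m\frac{\alpha_i}{\beta_i}.
\]
The positive constants $k_0$, $\delta_1$ and $C$ below depend only on $G$, $T$, $\mathcal{O}_0$, $a_0$, $|A|_\infty$ and $m$.

\begin{thm}\label{thm:1}
Assume \eqref{eq:coupling}, $k\ge k_0$ and $\delta\le\delta_1$. Let $y^0\in L^2_{\mathcal{F}_0}(\Omega;H)$ and $y^i_d\in\mathscr{H}_{i,d}$, $1\le i\le m$. Then every leader control has a unique Nash equilibrium for $(J_i)_{1\le i\le m}$. Null controls exist, exactly one of them minimizes $J$, and it satisfies
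\[
\|\widehat u_1\|^2+\|\widehat u_2\|^2+\|\widehat u_3\|^2\le C\Big(\E|y^0|_H^2+\sum_{i=1}^m\|y^i_d\|^2\Big).
\]
\end{thm}

For the second scenario, we also assume
\begin{equation}\label{eq:geom}
\mathcal{O}_{1,d}=\dots=\mathcal{O}_{m,d}=:\mathcal{O}_d\qquad\text{and}\qquad\mathcal{O}_0\subset\mathcal{O}_d .
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa(t)=\int_t^Te^{-k_0\gamma(\tau)}\,d\tau,\qquad \rho(t)=\frac1{\kappa(t)} .
\end{equation}
The weight $\rho$ is finite on $[0,T)$, satisfies $\rho\ge1/T$, and blows up as $t\to T$.

\begin{thm}\label{thm:2}
Assume \eqref{eq:coupling}, \eqref{eq:geom} and $\delta\le\delta_1$. Let $y^0\in L^2_{\mathcal{F}_0}(\Omega;H)$, and let $y^i_d\in\mathscr{H}_{i,d}$ satisfy $\|\rho y^i_{2,d}\|<\infty$, $1\le i\le m$. Then every leader control has a unique Nash equilibrium for $(\widetilde J_i)_{1\le i\le m}$. Null controls exist, exactly one of them minimizes $J$, and it satisfies
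\[
\|\widehat u_1\|^2+\|\widehat u_2\|^2+\|\widehat u_3\|^2\le C\Big(\E|y^0|_H^2+\sum_{i=1}^m\|\rho y^i_{2,d}\|^2\Big).
\]
\end{thm}

\begin{rmk}
These statements contain Theorems 1.1 and 1.2 of \cite{EO}. There, \eqref{eq:geom} is assumed in both scenarios, and \cite[Remark 1.4]{EO} raises the case of distinct observation sets. Theorem \ref{thm:1} settles that case for the first scenario. The assumption $G_0\cap G_i=\emptyset$ of \cite{EO} is not needed in either theorem.
\end{rmk}

\begin{rmk}
If $k>k_0$, then $|(e^{-k\gamma})'|\le C_ke^{-k_0\gamma}$, and integration over $(t,T)$ gives $\rho\le C_ke^{k\gamma}$. Since $\rho$ is bounded on $[0,T/2]$, it is dominated by the weight used in \cite{EO} for the targets as soon as $\lambda$ is large.
\end{rmk}

Section \ref{sec:nash} characterizes the equilibrium and removes the adaptedness constraint. Section \ref{sec:carl} contains the deterministic cascade estimate. The theorems are proved in Section \ref{sec:main}, and Section \ref{sec:end} discusses the scope of the method.

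\section{Nash equilibrium}\label{sec:nash}

\subsection{Some preliminaries}

Let $\X=L^2_{\mathcal{F}_T}(\Omega;L^2(0,T;H))$. Its elements need not be adapted. The orthogonal projection $\Pi$ of $\X$ onto $L^2_{\mathcal{F}}(0,T;H)$ is given by
\[
(\Pi f)(t)=\E[f(t)\,|\,\mathcal{F}_t]\quad\text{for a.e. }t,
\]
and we use the same symbol for scalar functions. It commutes with the Dirichlet Laplacian and with multiplication by bounded adapted coefficients. Set
\[
V=H^2(G)\cap H^1_0(G),\qquad Y=H^1(0,T;L^2(G))\cap L^2(0,T;V),\qquad \Y=L^2_{\mathcal{F}_T}(\Omega;Y^2),
\]
and recall that $Y$ embeds continuously in $C([0,T];L^2(G))$. We consider, for each fixed $\omega\in\Omega$, the operators
\[
L=\partial_t-\Delta-A,\qquad L^*=-\partial_t-\Delta-A^T
\]
with Dirichlet boundary conditions.

For $f\in\X$, let $\Lambda f$ be the solution of $Lw=f$, $w(0)=0$. The adjoint of $\Lambda$ in $\X$ maps $f$ to the solution $\Lambda^*f$ of $L^*z=f$, $z(T)=0$. Since $A$ is bounded, the usual parabolic estimates give
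\begin{equation}\label{eq:energy}
|\Lambda f|_{\Y}+|\Lambda^*f|_{\Y}\le C\|f\|,\qquad |(\Lambda f)(t)|_H\le C\int_0^t|f(\tau)|_H\,d\tau\quad\text{a.s.}
\end{equation}
Picard iteration in Duhamel's formula shows that these solutions are measurable in $\omega$ and that \emph{$\Lambda$ maps adapted processes to adapted processes}. Likewise, the weak solution $\bar y$ of $L\bar y=0$, $\bar y(0)=y^0$, is adapted. For $y=\bar y+\Lambda f$ and $\phi\in\Y$, Green's formula reads
\begin{equation}\label{eq:green}
\langle f,\phi\rangle=\langle y,L^*\phi\rangle+\E(y(T),\phi(T))_H-\E(y^0,\phi(0))_H .
\end{equation}

\subsection{Existence, uniqueness and characterization}

To treat the two scenarios together, put
\[
\begin{array}{lll}
r=e^{-k\gamma},&M_i=\chi_{\mathcal{O}_{i,d}}\operatorname{diag}(1,1)&\text{in the first scenario},\\[2pt]
r=1,&M_i=\chi_{\mathcal{O}_{i,d}}\operatorname{diag}(0,1)&\text{in the second scenario}.
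\end{array}
\]
In both cases $0<r\le1$ on $(0,T)$, and the $i$th cost is $\frac{\alpha_i}2\|M_i(y-y^i_d)\|^2+\frac{\beta_i}2\|r^{-1/2}v_i\|^2$. Define
\[
B_i=\frac{\alpha_i}{\beta_i}\,r\chi_{G_i}DD^T,\qquad K=\sum_{i=1}^mB_i\Lambda^*M_i,\qquad f_d=\sum_{i=1}^mB_i\Lambda^*M_iy^i_d .
\]
The operator $K$ has norm at most $C\delta$ on $\X$. Its adjoint $K^*=\sum_iM_i\Lambda B_i$ preserves adaptedness, that is, $K^*\Pi=\Pi K^*\Pi$. Taking adjoints, we obtain
\begin{equation}\label{eq:causal}
\Pi K=\Pi K\Pi .
\end{equation}
Fix $\delta_0\in(0,1]$, depending only on the constant in \eqref{eq:energy}, such that $\Lambda\Pi K$ has norm at most $1/2$ whenever $\delta\le\delta_0$.

\begin{prop}\label{prop:nash}
Let $\delta\le\delta_0$. Given a leader control, let $q$ be the solution of \eqref{eq:state} with $v_1=\dots=v_m=0$. There is a unique Nash equilibrium, and its state is the unique solution $y\in\X$ of
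\begin{equation}\label{eq:nash}
y=q+\Lambda\Pi(f_d-Ky).
\end{equation}
Moreover, the map $(u_1,u_2,u_3)\mapsto y(T)$ is affine and continuous from $\mathscr{U}$ to $L^2_{\mathcal{F}_T}(\Omega;H)$.
\end{prop}

\begin{proof}
The solution of \eqref{eq:state} is $y=q+\Lambda\sum_iDv_i$. The $i$th cost is finite exactly when $v_i=r^{1/2}\zeta$ with $\zeta\in\mathscr{H}_i$. It is a continuous convex quadratic function of $\zeta$, whose derivative in the direction $\zeta'\in\mathscr{H}_i$ is
\[
\alpha_i\langle M_i(y-y^i_d),\Lambda(r^{1/2}D\zeta')\rangle+\beta_i\langle\zeta,\zeta'\rangle .
\]
Hence $(v_1,\dots,v_m)$ is an equilibrium if and only if
\begin{equation}\label{eq:vi}
Dv_i=-\Pi B_i\Lambda^*M_i(y-y^i_d),\qquad 1\le i\le m.
\end{equation}
Summing over $i$ gives \eqref{eq:nash}. Conversely, if $y$ solves \eqref{eq:nash}, then \eqref{eq:vi} defines controls whose state is $y$, so they form an equilibrium. By the choice of $\delta_0$, equation \eqref{eq:nash} has a unique solution, which is a continuous affine function of $q$. The last assertion follows from \eqref{eq:vi} and the well-posedness of \eqref{eq:state}.
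\end{proof}

\subsection{Reduction to anticipating controls}

The next lemma is the case of the lifting in \cite[Section 2.2]{LW} that we need.

\begin{lm}\label{lm:lift}
For every $f\in\X$ there is $U\in L^2_{\mathcal{F}}(0,T;H)$, with $\|U\|\le C\|f\|$, such that the solution of the Dirichlet problem
\[
d\widehat w=(\Delta\widehat w+A\widehat w+\Pi f)\,dt+U\,dW(t),\qquad\widehat w(0)=0,
\]
satisfies $\widehat w=\Pi\Lambda f$ and $\widehat w(T)=(\Lambda f)(T)$.
\end{lm}

\begin{proof}
Let $w=\Lambda f$ and $e=w_t-\Pi w_t$. For each $t$, we have $\E[e(\tau)\,|\,\mathcal{F}_t]=0$ for a.e. $\tau>t$. In particular, $\int_0^Te\,d\tau$ has mean zero. By martingale representation, it equals $\int_0^TU\,dW$ for an adapted $U$, and $\|U\|^2\le T\|e\|^2\le C\|f\|^2$. Therefore
\[
\E[w(t)\,|\,\mathcal{F}_t]=\int_0^t\Pi w_t\,d\tau+\E\Big[\int_0^Te\,d\tau\,\Big|\,\mathcal{F}_t\Big]=\int_0^t\Pi w_t\,d\tau+\int_0^tU\,dW .
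\]
Call the right-hand side $\widehat w(t)$. Then $\widehat w(T)=w(T)$ and $\widehat w=\Pi w\in L^2_{\mathcal{F}}(0,T;V^2)$. Applying $\Pi$ to $w_t=\Delta w+Aw+f$ gives $\Pi w_t=\Delta\widehat w+A\widehat w+\Pi f$.
\end{proof}

\begin{prop}\label{prop:reduce}
Let $\delta\le\delta_0$. Suppose that $y\in\X$ and $u\in L^2_{\mathcal{F}_T}(\Omega;L^2(Q_0))$, not necessarily adapted, satisfy
\begin{equation}\label{eq:antic}
y=\bar y+\Lambda(Du+f_d-Ky),\qquad y(T)=0.
\end{equation}
Then there is a null control in $\mathscr{U}$ of norm at most $C(\|y\|+\|u\|+\|f_d\|)$.
\end{prop}

\begin{proof}
Apply Lemma \ref{lm:lift} to $f=Du+f_d-Ky$, and choose $u_1=\Pi u$ and $(u_2,u_3)^T=U$. This leader control satisfies the stated bound. The process $\widehat y=\bar y+\widehat w$ equals $\Pi y$, and $\widehat y(T)=y(T)=0$. By the equation for $\widehat w$ and \eqref{eq:causal},
\[
\widehat y=q+\Lambda\Pi(f_d-Ky)=q+\Lambda\Pi(f_d-K\widehat y).
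\]
By Proposition \ref{prop:nash}, $\widehat y$ is the equilibrium state.
\end{proof}

\section{Carleman estimates}\label{sec:carl}

This section is deterministic, and $|\cdot|_Q$ denotes the norm of $L^2(Q)$. Fix an open ball $\mathcal{B}\Subset\mathcal{O}_0$. We use the following classical result; see \cite[Chapter I]{FI} or \cite[Lemma 1.3]{FG}. The two signs correspond to each other under $t\mapsto T-t$.

\begin{lm}[Fursikov--Imanuvilov]\label{lm:FI}
There are a strictly positive function $\sigma\in C^2(\overline G)$ and constants $s_0,C_0>0$, depending only on $G$, $\mathcal{B}$ and $T$, with the following property. For $s\ge s_0$ and $\theta=e^{-s\sigma(x)\gamma(t)}$, every $w\in Y$ satisfies, for either sign,
\begin{multline*}
|\theta(s\gamma)^{3/2}w|_Q+|\theta(s\gamma)^{1/2}\nabla w|_Q+|\theta(s\gamma)^{-1/2}w_t|_Q+|\theta(s\gamma)^{-1/2}\Delta w|_Q\\
\le C_0\big(|\theta(\Delta\pm\partial_t)w|_Q+|\chi_{\mathcal{B}}\,\theta(s\gamma)^{3/2}w|_Q\big).
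\end{multline*}
\end{lm}

Note that $\theta\le1$, $\gamma\ge4/T^2$ and $|\gamma'|\le T\gamma^2$, and that $\theta\gamma^p$ is bounded for every $p$.

\begin{lm}\label{lm:cascade}
Let $n\ge2$ and $R,a>0$. For every sufficiently large $s$ there is a constant $C$ with the following property. Let $P_j\in\{\Delta+\partial_t,\Delta-\partial_t\}$, $w_j\in Y$ and $f_j\in L^2(Q)$ satisfy
\begin{equation}\label{eq:cascade}
P_jw_j=\sum_{l\le\min(j+1,n)}c_{jl}w_l+f_j,\qquad1\le j\le n,
\end{equation}
where $|c_{jl}|_{L^\infty(Q)}\le R$. Assume that, for each $j<n$, one of the inequalities $c_{j,j+1}\ge a$ and $-c_{j,j+1}\ge a$ holds throughout $(0,T)\times\mathcal{O}_0$. Then
\[
\sum_{j=1}^n|\theta w_j|_Q\le C\Big(|\chi_{\mathcal{O}_0}w_1|_Q+\sum_{j=1}^n|f_j|_Q\Big).
\]
The threshold for $s$ depends only on $G,T,\mathcal{O}_0,n,R$. The constant $C$ depends on these and on $a,s$.
\end{lm}

\begin{proof}
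Choose $\xi\in C_c^\infty(\mathcal{O}_0)$ with $0\le\xi\le1$ and $\xi=1$ on $\mathcal{B}$. Let $p_n=3/2$ and $p_j=2p_{j+1}+1/2$ for $j<n$. Set
\[
\nu_j=|\theta\gamma^{p_j}\xi^2w_j|_Q,\qquad S_j=\nu_1+\dots+\nu_j+\sum_{l=1}^n|f_l|_Q,
\]
\[
E_j=\theta\big(\gamma^{3/2}|w_j|+\gamma^{1/2}|\nabla w_j|+\gamma^{-1/2}|\partial_tw_j|+\gamma^{-1/2}|\Delta w_j|\big).
\]

\noindent\textbf{Step 1. The global estimate.}
Apply Lemma \ref{lm:FI} to each $w_j$ and add the results. The coupling terms contribute at most $C_0nR\sum_l|\theta w_l|_Q$, which the left-hand side absorbs for large $s$. Fix such an $s$. Since $p_j\ge3/2$, we obtain
\begin{equation}\label{eq:global}
\sum_{j=1}^n|E_j|_Q\le CS_n .
\end{equation}

\noindent\textbf{Step 2. The local estimate.}
Let $j<n$, $p=p_{j+1}$ and $\psi=\theta^2\gamma^{2p}\xi^4$. Multiply the $j$th equation by $\psi w_{j+1}$ and integrate by parts. There are no boundary terms, because $\psi$ vanishes near $\Sigma$ and at $t=0,T$. Writing $P_j^*$ for the formal adjoint of $P_j$, we get
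\begin{equation}\label{eq:ibp}
\iint_Qc_{j,j+1}\psi w_{j+1}^2=\iint_Qw_jP_j^*(\psi w_{j+1})-\iint_Q\psi w_{j+1}\Big(\sum_{l\le j}c_{jl}w_l+f_j\Big).
\end{equation}
The left-hand side has absolute value at least $a\nu_{j+1}^2$. Since $\xi^4$ and its first two derivatives are bounded by $C\xi^2$, we have
\[
\gamma^2\psi+\gamma|\nabla\psi|+|\psi_t|+|\Delta\psi|\le C\theta^2\gamma^{2p+2}\xi^2 .
\]
With $p_j=2p+1/2$, the product rule gives
\[
|P_j^*(\psi w_{j+1})|+|\psi w_{j+1}|\le C\,\theta\gamma^{p_j}\xi^2\,E_{j+1}.
\]
Now $p_j\le p_l$ for $l\le j$, and $\theta\gamma^{p_j}$ is bounded. Thus \eqref{eq:ibp}, the Cauchy--Schwarz inequality and \eqref{eq:global} yield
\[
\nu_{j+1}^2\le C|E_{j+1}|_Q\,S_j\le CS_nS_j .
\]

\noindent\textbf{Step 3. Conclusion.}
We may assume that $S_n>0$. Since $S_{j+1}=S_j+\nu_{j+1}$ and $S_j\le S_n$, Step 2 gives
\[
(S_{j+1}/S_n)^2\le C\,S_j/S_n,\qquad 1\le j<n.
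\]
Using these inequalities for $j=n-1,\dots,1$, we find $S_n\le CS_1$. Finally, $\nu_1\le C|\chi_{\mathcal{O}_0}w_1|_Q$, and \eqref{eq:global} completes the proof.
\end{proof}

From now on, we fix a value of $s$ for which Lemma \ref{lm:cascade} holds with $n=2$ and $n=4$, $R=\max\{1,|a_{ij}|_\infty\}$ and $a=\min\{1,a_0\}$. We define
\[
k_0=s\max_{\overline G}\sigma,\qquad\text{so that}\qquad |\kappa'|=e^{-k_0\gamma}\le\theta .
\]

\section{Main controllability results}\label{sec:main}

In this section, we assume $k\ge k_0$ in the first scenario and \eqref{eq:geom} in the second.

\subsection{Observability inequality}

The function $\kappa$ in \eqref{eq:kappa} is decreasing. By \eqref{eq:energy}, we therefore have $\kappa(t)|(\Lambda f)(t)|_H\le C\int_0^t\kappa|f|_H\,d\tau$. It follows that, for $\phi\in\X$,
\begin{equation}\label{eq:B}
\sum_{i=1}^m\|\kappa\Lambda B_i\phi\|\le C\delta\|\kappa\phi\|\quad\text{in both scenarios}.
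\end{equation}
Since $e^{-k\gamma}\le\theta$ for $k\ge k_0$, we also have
\begin{equation}\label{eq:B1}
\sum_{i=1}^m\|\Lambda B_i\phi\|\le C\delta\|\theta\phi\|\quad\text{in the first scenario}.
\end{equation}

\begin{prop}\label{prop:obs}
There is $\delta_1\in(0,\delta_0]$ such that, if $\delta\le\delta_1$, every $\phi\in\Y$ satisfies
\[
\big(\E|\phi(0)|_H^2\big)^{1/2}+\|\theta\phi\|+\|\kappa\phi\|\le C\mathcal{N}(\phi),
\]
where $\mathcal{N}(\phi)=\|L^*\phi+K^*\phi\|+\|\chi_{G_0}\phi_1\|$.
\end{prop}

\begin{proof}
Put $g=L^*\phi+K^*\phi$, so that
\[
(\Delta+\partial_t)\phi=-A^T\phi+K^*\phi-g .
\]
We apply Lemma \ref{lm:cascade} for almost every $\omega$, square, and take expectations. Its constant does not depend on $\omega$.

\medskip\noindent\textbf{Step 1. The bound for $\theta\phi$ in the first scenario.}
The pair $(\phi_1,\phi_2)$ is a cascade with $c_{12}=-a_{21}$ and source $K^*\phi-g$. By Lemma \ref{lm:cascade} and \eqref{eq:B1},
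\[
\|\theta\phi\|\le C\big(\mathcal{N}(\phi)+\|K^*\phi\|\big)\le C\mathcal{N}(\phi)+C\delta\|\theta\phi\| .
\]
For small $\delta$, this gives $\|\theta\phi\|\le C\mathcal{N}(\phi)$.

\medskip\noindent\textbf{Step 2. The bound for $\theta\phi$ in the second scenario.}
Let $b=\sum_i(\alpha_i/\beta_i)\chi_{G_i}$, so that $0\le b\le1$, and let $h=\Lambda(Db\phi_1)\in\Y$. By \eqref{eq:geom}, $K^*\phi=(0,\chi_{\mathcal{O}_d}h_2)^T$. Hence
\[
\begin{aligned}
(\Delta+\partial_t)\phi_1&=-a_{11}\phi_1-a_{21}\phi_2-g_1,\\
(\Delta+\partial_t)\phi_2&=-a_{12}\phi_1-a_{22}\phi_2+\chi_{\mathcal{O}_d}h_2-g_2,\\
(\Delta-\partial_t)h_2&=-a_{22}h_2-a_{21}h_1,\\
(\Delta-\partial_t)h_1&=-b\phi_1-a_{12}h_2-a_{11}h_1 .
\end{aligned}
\]
In the order $(\phi_1,\phi_2,h_2,h_1)$, this is a cascade with $c_{12}=c_{34}=-a_{21}$ and $c_{23}=\chi_{\mathcal{O}_d}$. The last coefficient equals $1$ on $\mathcal{O}_0$. Lemma \ref{lm:cascade} again gives $\|\theta\phi\|\le C\mathcal{N}(\phi)$.

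\medskip\noindent\textbf{Step 3. The remaining terms.}
In both scenarios, $\kappa\phi$ vanishes at $t=T$, so
\[
\kappa\phi=\Lambda^*(\kappa g-\kappa K^*\phi-\kappa'\phi).
\]
By \eqref{eq:energy}, \eqref{eq:B} and $|\kappa'|\le\theta$,
\[
|\kappa\phi|_{\Y}\le C\big(\|g\|+\delta\|\kappa\phi\|+\|\theta\phi\|\big).
\]
For small $\delta$ the middle term is absorbed, and $|\kappa\phi|_{\Y}\le C\mathcal{N}(\phi)$. This bounds $\|\kappa\phi\|$. Since $\kappa(0)>0$, it also bounds $(\E|\phi(0)|_H^2)^{1/2}$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:1} and \ref{thm:2}}

Let $\delta\le\delta_1$. Proposition \ref{prop:nash} gives the existence and uniqueness of the Nash equilibrium. Let $\mathcal{E}$ be the size of the data:
\[
\mathcal{E}^2=\E|y^0|_H^2+\sum_{i=1}^m\|y^i_d\|^2\qquad\text{or}\qquad\mathcal{E}^2=\E|y^0|_H^2+\sum_{i=1}^m\|\rho y^i_{2,d}\|^2,
\]
in the first or second scenario, respectively. In both cases $\|f_d\|\le C\mathcal{E}$. On $\Y$, consider the linear form
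\[
\ell(\phi)=\E(y^0,\phi(0))_H+\langle f_d,\phi\rangle=\E(y^0,\phi(0))_H+\sum_{i=1}^m\langle M_iy^i_d,\Lambda B_i\phi\rangle .
\]
In the first scenario, \eqref{eq:B1} bounds the last sum by $C\mathcal{E}\|\theta\phi\|$. In the second, we insert $\rho\kappa=1$, and \eqref{eq:B} bounds it by $C\mathcal{E}\|\kappa\phi\|$. Proposition \ref{prop:obs} therefore gives
\[
|\ell(\phi)|\le C\mathcal{E}\,\mathcal{N}(\phi).
\]

Thus $(L^*\phi+K^*\phi,-\chi_{G_0}\phi_1)\mapsto\ell(\phi)$ is a well-defined bounded linear form on a subspace of the Hilbert space $\X\times L^2_{\mathcal{F}_T}(\Omega;L^2(Q_0))$. By the Riesz theorem, there is a pair $(y,u)$ in this space such that $\|y\|+\|u\|\le C\mathcal{E}$ and
\begin{equation}\label{eq:riesz}
\langle y,L^*\phi+K^*\phi\rangle-\langle u,\phi_1\rangle=\E(y^0,\phi(0))_H+\langle f_d,\phi\rangle\qquad\text{for all }\phi\in\Y .
\end{equation}

Let $\widetilde y=\bar y+\Lambda(Du+f_d-Ky)$. Comparing \eqref{eq:riesz} with Green's formula \eqref{eq:green} for $\widetilde y$, we obtain
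\[
\langle y-\widetilde y,L^*\phi\rangle=\E(\widetilde y(T),\phi(T))_H\qquad\text{for all }\phi\in\Y .
\]
The choice $\phi=\Lambda^*(y-\widetilde y)$ gives $y=\widetilde y$. Next take $\phi$ independent of time. Since $L^2_{\mathcal{F}_T}(\Omega;V^2)$ is dense in $L^2_{\mathcal{F}_T}(\Omega;H)$, we get $\widetilde y(T)=0$. Hence \eqref{eq:antic} holds, and Proposition \ref{prop:reduce} provides a null control of norm at most $C\mathcal{E}$.

By Proposition \ref{prop:nash}, the null controls form a closed affine subspace of $\mathscr{U}$, which we have just shown to be nonempty. Its unique element of least norm is the minimizer of $J$, and its norm is at most $C\mathcal{E}$. This proves both theorems. \qed

\section{Concluding remarks}\label{sec:end}

The noise enters the controllability argument only through Lemma \ref{lm:lift} and the identity \eqref{eq:causal}. The two scenarios differ in the treatment of the term $K^*\phi$. With weighted follower costs it is a small source, whatever the observation sets are. Without the weight it adds two equations to the cascade, and this is the only place where \eqref{eq:geom} is used.

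The method needs $u_2$ and $u_3$ to act on all of $G$, because the process $U$ in Lemma \ref{lm:lift} need not be localized. We have not treated the variant with state-dependent diffusion mentioned in \cite[Remark 1.2]{EO}, where the followers also influence the noise term. Nor does the argument cover unweighted followers who observe the first component, a problem posed in \cite[Section 5]{EO}. In that case $h_1$ appears in the equation for $\phi_1$, and the system in Step 2 of Proposition \ref{prop:obs} is no longer a cascade.

\begin{thebibliography}{99}

\bibitem{AFGS} F. D. Araruna, E. Fern\'andez-Cara, S. Guerrero and M. C. Santos, New results on the Stackelberg--Nash exact control of linear parabolic equations, \emph{Systems Control Lett.} 104 (2017), 78--85.

\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.

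\bibitem{DL} J. I. D\'iaz and J.-L. Lions, On the approximate controllability of Stackelberg--Nash strategies, in \emph{Ocean Circulation and Pollution Control}, Springer, 2004, 17--27.

\bibitem{EO} A. Elgrou and O. Oukdach, Multi-objective and hierarchical control for coupled stochastic parabolic systems, arXiv:2501.12533 (2025).

\bibitem{EO2} A. Elgrou and O. Oukdach, Stackelberg-Nash controllability for abstract stochastic evolution equations and applications, arXiv:2502.05616 (2025).

\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, \emph{SIAM J. Control Optim.} 45 (2006), no. 4.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GT} M. Gonz\'alez-Burgos and L. de Teresa, Controllability results for cascade systems of $m$ coupled parabolic PDEs by one control force, \emph{Port. Math.} 67 (2010), 91--113.

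\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Some remarks on the robust Stackelberg controllability for the heat equation with controls on the boundary, arXiv:1902.02984 (2019).

\bibitem{HT} V. Hern\'andez-Santamar\'ia and L. de Teresa, Some remarks on the hierarchic control for coupled parabolic PDEs, in \emph{Recent Advances in PDEs: Analysis, Numerics and Control}, Springer, 2018.

\bibitem{HTP} V. Hern\'andez-Santamar\'ia, L. de Teresa and A. Poznyak, Hierarchic control for a coupled parabolic system, \emph{Port. Math.} 73 (2016), 115--137; corrigendum and addendum, \emph{Port. Math.} 74 (2017).

\bibitem{Lions} J.-L. Lions, Some remarks on Stackelberg's optimization, \emph{Math. Models Methods Appl. Sci.} 4 (1994), 477--487.

\bibitem{LW} Q. L\"u and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354 (2026).

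\bibitem{LZ} Q. L\"u and X. Zhang, \emph{Mathematical Control Theory for Stochastic Partial Differential Equations}, Springer, 2021.

\bibitem{OBEM} O. Oukdach, S. Boulite, A. Elgrou and L. Maniar, Stackelberg-Nash null controllability for stochastic parabolic equations, arXiv:2407.20366 (2024).

\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.

\bibitem{dT} L. de Teresa, Insensitizing controls for a semilinear heat equation, \emph{Comm. Partial Differential Equations} 25 (2000), 39--72.

\end{thebibliography}

\end{document}
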